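\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{An Exact Planar Model for Jansen and Rit's Column\\ with Sufficiently Slow Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\hrule
\tableofcontents
\vspace{.7cm}
\hrule
\vspace{.7cm}

\section*{Abstract}
{\bf
Jansen and Rit's model describes the normal and epileptic rhythms of a cortical column by six differential equations. Touboul and Faugeras asked for a minimal model of this activity. We prove that an exact and global one exists when inhibition is slow enough. Let $d$ and $G$ be the ratios of the inhibitory to the excitatory synaptic rates and amplitudes. Fix arbitrary positive connectivities, the sigmoid, and a bound $\bar d<1$. If $d\le\bar d$ and $dG$ is below a threshold, then for every constant input the model has an invariant Lipschitz surface, which is a graph over the inhibitory potential and its derivative. Every solution converges exponentially fast to a solution on this surface. The column therefore reduces to one scalar equation of second order, satisfies the Poincar\'e--Bendixson theorem, and is not chaotic. The excitatory loop may be bistable, so that the theory of slow manifolds does not give this conclusion. The threshold is not explicit, and we do not claim that it covers the standard values $d=1/2$, $G\simeq 6.77$. We also show that no planar reduction holds for Wendling and Chauvel's model at suitable parameters with strong fast inhibition, however slow its other inhibitory population is made.
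}

\section{Introduction}

The electroencephalogram (EEG) of a cortical area moves among a small number of recognizable patterns. These include a quiet background, the alpha rhythm and, in epileptic patients, trains of large slow spikes. Neural mass models account for them with a few differential equations for the mean potentials of interacting populations. One of the most widely used, due to Jansen and Rit \cite{JR}, has six state variables.

The bifurcations of this model have been computed in detail \cite{GF,TF,TWCF,Sp}. Those reported by Touboul and Faugeras \cite{TF} all occur in planar flows, and a similar observation was recently made for a related population model \cite{CMM}. Touboul and Faugeras asked for a minimal model of the EEG, and proposed a scalar equation of second order, the normal form of a degenerate Bogdanov--Takens point. A normal form, however, describes a small neighbourhood of one state and one parameter value. It does not describe a spike of full size. Numerical continuation, for its part, cannot exclude attractors that are not attached to the branches it follows.

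The aim of this article is to prove that, when inhibition is slow enough, the column is \emph{globally} governed by a scalar equation of second order (Theorem~\ref{th:main}). The connectivities are arbitrary but fixed, and the required slowness depends on them. It does not depend on the constant input. In this regime the long-term activity consists only of equilibria, cycles and connections between equilibria (Corollary~\ref{cor:PB}). To our knowledge this is the first global planar reduction of the model that allows a bistable excitatory loop.

The closest general results do not cover this situation. The Poincar\'e--Bendixson theorem of Mallet-Paret and Smith \cite{MPS} concerns a single feedback loop, whereas the column has two loops of opposite signs. The theorems of R.~A.~Smith \cite{Sm} and Sanchez \cite{Sa} require an invariant cone of rank two to be supplied. Fenichel's theory \cite{Fe} gives a slow surface when the fast subsystem has a single attracting equilibrium. At the standard connectivity, though, the fast subsystem is bistable and its manifold of equilibria is folded, which leads to jumps and canards (see \cite{KW} for canards in neural mass models). Gedeon and Sontag \cite{GS} proved that bistable monotone systems under slow feedback have periodic orbits, without classifying all their solutions. Separation of time scales alone cannot give such a classification: systems with two slow variables and a folded manifold of equilibria can have strange attractors \cite{GWY}.

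Our proof has two ingredients. The first is an explicit Lyapunov function for the excitatory loop, valid at every gain. It combines a Lur'e--Popov integral with the integral of the inverse sigmoid used by Hopfield \cite{Ho}, in the spirit of Angeli's counterclockwise systems \cite{An}. The second is an estimate on the difference of two solutions which remains valid across folds and jumps. It plays the role of the squeezing property in the theory of inertial manifolds \cite{FST}, and the passage from this estimate to an invariant surface follows the ideas of \cite{Sm,FST}.

\section{Neural mass models}

We use the dimensionless variables of \cite{TF} and write $D=\mathrm{d}/\mathrm{d}t$.

\subsection{Jansen and Rit's model}

\paragraph{Description of the model}
A population of pyramidal cells drives one excitatory and one inhibitory population of interneurons, and both project back to it. Each population converts its potential into a firing rate through the sigmoid $S(x)=1/(1+k_0e^{-x})$. Each synapse is a critically damped filter, with rate $1$ if it is excitatory and rate $d$ if it is inhibitory.

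\paragraph{Equations of the model}
With $y=Y_0$, $e=Y_1-P$ and $z=Y_2$ in the notation of \cite{TF}, the model with constant input $P$ is
\begin{equation}\label{eq:JR}
\begin{cases}
(D+1)^2y=f(x), & x=P+e-z,\\
(D+1)^2e=g(y),\\
(D+d)^2z=\eps\, h(y),
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:logistic}
f(x)=jS(x),\quad g(y)=\alpha_2jS(\alpha_1y),\quad h(y)=\alpha_4jS(\alpha_3y),\quad \eps=dG.
\end{equation}
The variable $x$ represents the EEG and $z$ is the inhibitory potential. The parameter $j$ is the total connectivity and $G$ is the ratio of the postsynaptic amplitudes. All parameters except $P$ are positive. Their standard values are
\begin{equation}\label{eq:standard}
\begin{gathered}
j=12.285,\quad \log k_0=3.36,\quad (\alpha_1,\dots,\alpha_4)=(1,\,0.8,\,0.25,\,0.25),\\
G=6.7692,\quad d=0.5 .
\end{gathered}
\end{equation}

\paragraph{Firing rates}
The main theorem uses only the following properties of \eqref{eq:logistic}.
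\begin{itemize}
\item[(H)] The functions $f,g,h:\R\to\R$ are bounded and $C^1$, their derivatives are strictly positive, and $f'(x)\to0$ as $|x|\to\infty$.
\end{itemize}

\paragraph{Confined solutions}
Put $\hat y=\dot y+y$ and $\hat e=\dot e+e$, so that $D\hat y=f(x)-\hat y$ and $D\hat e=g(y)-\hat e$. Let $m=1+\|f\|_\infty+\|g\|_\infty$. We call a solution \emph{confined} on an interval if $(\hat y,y,\hat e,e)\in[-m,m]^4$ there. A confined solution remains confined in forward time, and every solution is eventually confined.

System \eqref{eq:JR} is a stable linear system plus a bounded nonlinearity. It therefore has a compact global attractor, which is the union of the orbits that are bounded on $\R$. These orbits are confined on $\R$.

\subsection{Wendling and Chauvel's model}

This extension \cite{We,TF} adds a population of fast inhibitory cells, which are themselves inhibited by the slow ones. The equations for $y,e,z$ are those of \eqref{eq:JR}--\eqref{eq:logistic}, but now
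\begin{equation}\label{eq:WC}
x=P+e-z-n,\qquad (D+d_2)^2n=jd_2G_2\alpha_7\,S\Big(\alpha_5y-\frac{\alpha_6}{\alpha_4}z\Big).
\end{equation}
Here $d_2$ and $G_2$ are the relative rate and amplitude of the fast inhibition.

\section{Influence of slow inhibition in Jansen and Rit's model}

\subsection{Fixed points and stability}\label{sec:fixed}

Let $\Gamma=\eps/d^2=G/d$ be the static inhibitory gain. The equilibria of \eqref{eq:JR} correspond to the zeros of
\begin{equation}\label{eq:equil}
y\mapsto y-f\big(P+g(y)-\Gamma h(y)\big).
\end{equation}
For the rates \eqref{eq:logistic} there are finitely many, by analyticity. At an equilibrium, set $K_e=f'(x)g'(y)$ and $K_i=\eps f'(x)h'(y)$. The characteristic polynomial is
\begin{equation}\label{eq:char}
\Delta(s)=\big((s+1)^4-K_e\big)(s+d)^2+K_i(s+1)^2,
\end{equation}
and $\Delta(0)/d^2$ is the derivative of \eqref{eq:equil}.

With the standard connectivities, $K_e\simeq6$ at $y=3.36$. Since this exceeds $1$, the excitatory loop with $z$ frozen has at least three equilibria for some values of $P-z$. The manifold of fast equilibria is thus not a graph over the slow variables $(z,\dot z)$.

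\subsection{A minimal model}

The full system nevertheless has an attracting invariant surface which is such a graph.

\begin{theorem}\label{th:main}
Let $f,g,h$ satisfy {\rm(H)} and let $0<\bar d<1$. There is $\eps_0=\eps_0(f,g,h,\bar d)>0$ with the following property. Whenever
\[
0<d\le\bar d,\qquad 0<\eps\le\eps_0,\qquad P\in\R,
\]
there is a bounded, globally Lipschitz map $\Psi:\R^2\to\R^4$ such that:
\begin{enumerate}
\item The surface $\M=\{(\hat y,y,\hat e,e)=\Psi(z,\dot z)\}$ is invariant under \eqref{eq:JR} and contains the global attractor.
\item On $\M$, the model is the scalar equation
\begin{equation}\label{eq:minimal}
\ddot z+2d\dot z+d^2z=\eps\,h\big(\Psi_2(z,\dot z)\big).
\end{equation}
\item For every solution $Z(t)\in\R^6$ of \eqref{eq:JR} there is a solution $\bar Z(t)$ on $\M$ with
\[
|Z(t)-\bar Z(t)|=O\big(e^{-(d+\eps)t}\big)\qquad\text{as }t\to+\infty.
\]
\end{enumerate}
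\end{theorem}

Since $\eps=dG$, the theorem covers both usual ways of slowing the inhibition: letting $d\to0$ at fixed amplitude $G$, and letting $d\to 0$ at fixed static gain $G/d$.

The following picture is not used in the proof, but it suggests why a graph is possible. A column that crosses the bistable range while $z$ rises is still in its active state. A column that crosses it while $z$ falls is still at rest. The velocity $\dot z$ therefore carries the information that hysteresis seems to hide. The difficulty is to show that this remains exactly true near the folds and the unstable sheet.

In the rest of this section, constants depend only on $f,g,h$ and $\bar d$.

\subsection{The excitatory loop}

We first show that the excitatory loop cannot oscillate by itself, whatever its gain. It receives the drive $c=P-z$. Let $J=[-m-1,m+1]$ and define
\begin{align*}
\mathcal F(s,c)&=\int_0^sf(s'+c)\,ds', & \mathcal F^*(\eta,c)&=\max_{s\in J}\big(s\eta-\mathcal F(s,c)\big),\\
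\mathcal G(s)&=\int_0^sg(s')\,ds', & \mathcal G^*(\eta)&=\max_{s\in J}\big(s\eta-\mathcal G(s)\big).
\end{align*}
Our Lyapunov function is
\begin{equation}\label{eq:V}
V=\mathcal F^*(\hat y,c)+\mathcal G^*(\hat e)+\tfrac12\big[\mathcal F(e,c)+\mathcal G(y)-\hat y\hat e-y\hat e-e\hat y\big].
\end{equation}
It is bounded on $[-m,m]^4$, uniformly in $c\in\R$. We also set
\[
\chi(c)=f(c+m+1)-f(c-m-1).
\]
This function is positive, bounded and integrable on $\R$.

\begin{proposition}\label{prop:Lyap}
There is $c_0>0$ such that, for every $C^1$ drive $c(t)$ and every confined solution of $(D+1)^2y=f(e+c)$, $(D+1)^2e=g(y)$,
\[
\dot V\le-c_0\big((D\hat y)^2+(D\hat e)^2\big)+\tfrac32\chi(c)|\dot c|.
\]
In particular, under a constant drive every solution of the excitatory loop tends to the set of equilibria.
\end{proposition}

\begin{proof}
By strict concavity, the maxima defining $\mathcal F^*(\hat y,c)$ and $\mathcal G^*(\hat e)$ are attained at unique points $s_f$ and $s_g$. Hence both functions are $C^1$, with $\partial_\eta\mathcal F^*=s_f$, $(\mathcal G^*)'=s_g$ and $\partial_c\mathcal F^*=-\partial_c\mathcal F(s_f,c)$. For $s\in J$ we have $|\partial_c\mathcal F(s,c)|=|f(s+c)-f(c)|\le\chi(c)$. It follows that $|\partial_cV|\le\frac32\chi(c)$.

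Apart from the term in $\dot c$, the time derivative of the bracket in \eqref{eq:V} is
\[
(f-\hat y)\dot e+(g-\hat e)\dot y-(\hat e+e)D\hat y-(\hat y+y)D\hat e=-2e\,D\hat y-2y\,D\hat e .
\]
Therefore
\[
\dot V=-(e-s_f)D\hat y-(y-s_g)D\hat e+\dot c\,\partial_cV .
\]
If $s_f$ is interior to $J$, then $\hat y=f(s_f+c)$. So $D\hat y=f(e+c)-f(s_f+c)$, and $(e-s_f)D\hat y\ge(D\hat y)^2/\sup f'$. If $s_f=m+1$, then $\hat y\ge f(m+1+c)$. So $D\hat y\le0$ and $e-s_f\le-1$, which gives $(e-s_f)D\hat y\ge|D\hat y|\ge(D\hat y)^2/(2m)$. The other endpoint and the term in $D\hat e$ are handled in the same way.

The last assertion follows from LaSalle's principle, because a bounded entire solution with $\hat y$ and $\hat e$ constant is an equilibrium.
\end{proof}

\subsection{Comparing two states of the column}

Take two solutions of \eqref{eq:JR} that are confined on $[0,\infty)$, and mark the second with a tilde. Define
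\[
u=e^{dt}\big(\hat y-\tilde{\hat y},\;y-\tilde y,\;\hat e-\tilde{\hat e},\;e-\tilde e\big),\qquad w=e^{dt}(z-\tilde z),\qquad \delta=1-d .
\]
Let $p(t)$ be the mean value of $f'$ between $x(t)$ and $\tilde x(t)$. Let $q(t)$ and $r(t)$ be the mean values of $g'$ and $h'$ between $y(t)$ and $\tilde y(t)$. Then
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot u_1&=-\delta u_1+p\,(u_4-w), &\qquad \dot u_2&=-\delta u_2+u_1,\\
\dot u_3&=-\delta u_3+q\,u_2, & \dot u_4&=-\delta u_4+u_3,\\
\ddot w&=\eps\, r\,u_2 .
\end{aligned}
\end{equation}
The coefficients are continuous. With $\delta_0=1-\bar d$ and a suitable constant $\Lambda\ge1$, they satisfy
\begin{equation}\label{eq:bounds}
\delta_0\le\delta\le1,\qquad 0\le p\le\Lambda,\qquad \Lambda^{-1}\le q,r\le\Lambda .
\end{equation}
There is no uniform positive lower bound on $p$, since $x$ may lie far in the tails of the sigmoid.

The coefficients change quickly when either solution jumps. The Lyapunov function shows that this is rare. Call a time $t\ge\ell$ \emph{$(\rho,\ell)$-calm} if
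\[
|p(s)-p(t)|+|q(s)-q(t)|\le\rho\qquad\text{whenever }|s-t|\le\ell .
\]

\begin{lemma}\label{lem:calm}
There is a finite function $N(\rho,\ell)$, depending only on $f,g,h$, such that:
\begin{itemize}
\item[\rm(Q)] For all $\rho>0$ and $\ell\ge1$, in every interval $I\subset[0,\infty)$ of length at most $\eps^{-1/2}$, the times that are not $(\rho,\ell)$-calm have measure at most $N(\rho,\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove that each solution satisfies
\begin{equation}\label{eq:energy}
\int_I\mathcal E\,dt\le C,\qquad\text{where } \mathcal E=\dot y^2+\dot e^2+\chi(c)|\dot c|,\quad c=P-z .
\end{equation}
Let $t_0$ be the left end of $I$. Write $z=z_0+z_1$, where $z_0$ is $e^{-dt}$ times an affine function and
\[
z_1(t)=\eps\int_{t_0}^t(t-s)e^{-d(t-s)}h(y(s))\,ds .
\]
Since $\eps|I|^2\le1$, both $\sup_I|z_1|$ and $\int_I|\dot z_1|$ are at most $\|h\|_\infty$. Thus $\chi(c)\le\chi_1(P-z_0)$, where $\chi_1$ is defined like $\chi$ with $m+\|h\|_\infty$ in place of $m$. The function $z_0$ has at most two intervals of monotonicity. Hence
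\[
\int_I\chi(c)|\dot c|\le2\int_\R\chi_1+\|\chi\|_\infty\|h\|_\infty .
\]
Because $V$ is bounded, Proposition~\ref{prop:Lyap} now bounds $\int_I\big((D\hat y)^2+(D\hat e)^2\big)$. Moreover $|\dot y|\le 2m$ and
\[
D(\dot y^2)=2\dot y\,(D\hat y-\dot y)\le(D\hat y)^2-\dot y^2 ,
\]
and likewise for $e$. This proves \eqref{eq:energy}.

As a function of $(x,\tilde x)$, the coefficient $p$ is continuous and tends to $0$ at infinity. Indeed, if $|x-\tilde x|$ is large we use that $f$ is bounded, and otherwise we use that $f'\to0$. So $p$ extends continuously to $[-\infty,\infty]^2$. The function $\Theta(c)=\int_{-\infty}^c\chi$ is a homeomorphism of $[-\infty,\infty]$ onto a compact interval. It follows that $(p,q)$ is a uniformly continuous function of $(y,e,\Theta(c),\tilde y,\tilde e,\Theta(\tilde c))$.

By the Cauchy--Schwarz inequality, there is therefore $\eta=\eta(\rho,\ell)>0$ such that $t\ge\ell$ is calm as soon as $\int_{t-\ell}^{t+\ell}(\mathcal E+\tilde{\mathcal E})\le\eta$. Discard the times within $\ell$ of the ends of $I$. Fubini's theorem and \eqref{eq:energy} then give (Q) with $N=2\ell+4\ell C/\eta$.
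\end{proof}

The central estimate says that a difference of two solutions is either visible in the inhibitory variables or has been decaying. Write $U=(u,w,\dot w)$, and let $|\cdot|$ be the maximum norm.

\begin{proposition}\label{prop:squeeze}
Given $\Lambda$, $\delta_0$ and $N$, there are $\eps_0,C>0$ with the following property. Suppose that $0<\eps\le\eps_0$ and that the coefficients of \eqref{eq:lin} are continuous and satisfy \eqref{eq:bounds} and {\rm(Q)}. Then, for every solution and every $t\ge0$, at least one of the following holds:
\begin{align}
|u(t)|&\le C\eps^{-1}\big(|w(t)|+|\dot w(t)|\big),\label{eq:cone}\\
|U(s)|&\le C\eps^{-1}e^{-\eps s}|U(0)|\qquad\text{for all }s\in[0,t].\label{eq:decay}
\end{align}
\end{proposition}

The proof is given in Appendix~\ref{app}.

\subsection{Construction of the invariant surface}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\eps_0$ from Proposition~\ref{prop:squeeze}. Let $\M$ be the union of the orbits that are confined on all of $\R$; we impose no bound on $z$. This set is invariant and contains the global attractor.

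\emph{The projection of $\M$ to the plane $(z,\dot z)$ is onto.} Prescribe $z(0)$ and $\dot z(0)$. Let $\mathcal K$ be the set of $2m$-Lipschitz functions $y:(-\infty,0]\to[-m,m]$. It is convex, and compact for locally uniform convergence. Given $y\in\mathcal K$, solve the third equation of \eqref{eq:JR} backward from the prescribed data. Then set
\[
e=k*g(y),\qquad \mathcal Ty=k*f(P+e-z),\qquad\text{where } k(t)=t\exp(-t)\mathbf 1_{t\ge0}.
\]
The map $\mathcal T$ sends $\mathcal K$ into itself and is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point. This is a confined solution on $(-\infty,0]$, and it stays confined afterwards.

\emph{The set $\M$ is a Lipschitz graph.} For two solutions on $\M$ we have $|u(t)|\le2me^{dt}$ for all $t$. Hence $\ddot w$ is integrable at $-\infty$, and $|U(-T)|=O(T)$ as $T\to\infty$. Apply Proposition~\ref{prop:squeeze} with the origin of time at $-T$. If \eqref{eq:cone} failed at time $0$, then \eqref{eq:decay} would give $|U(0)|=O(Te^{-\eps T})$ for all large $T$. Then $U(0)=0$, and \eqref{eq:cone} would hold after all. So \eqref{eq:cone} holds for every pair of points of $\M$. Thus $\M$ is the graph of a Lipschitz map $\Psi:\R^2\to[-m,m]^4$, which proves 1 and 2.

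\emph{Every solution follows a solution on $\M$.} After a shift of time, $Z$ is confined on $[0,\infty)$. Let $Z_n$ be the solution on $\M$ that has the same $(z,\dot z)$ as $Z$ at time $n$, and let $U_n$ be their weighted difference. If \eqref{eq:cone} holds at time $n$, then $U_n\equiv0$. So in either case \eqref{eq:decay} holds on $[0,n]$.

The sequence $U_n(0)$ is bounded. Suppose instead that $|U_n(0)|\to\infty$ along a subsequence. The excitatory part of $U_n$, and hence $\ddot w_n$, is bounded on compact intervals uniformly in $n$. So a further subsequence of $w_n/|U_n(0)|$ converges to a nonzero affine function. By \eqref{eq:decay} this function tends to $0$ at $+\infty$, which is impossible.

Since $\M$ is closed, a subsequence of $Z_n(0)$ converges to a point $\bar Z(0)\in\M$. Passing to the limit in \eqref{eq:decay} proves 3.
\end{proof}

\section{Analysis of Wendling and Chauvel's model}

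Theorem~\ref{th:main} holds for arbitrary fixed gains of the fast subsystem. This is no longer true once fast inhibition is added.

\begin{proposition}\label{prop:WC}
Fix positive values of $j,k_0,d_2,\alpha_1,\dots,\alpha_7$. There are $\Gamma,G_2>0$ and $P\in\R$ such that, for all small $d$ and $G=\Gamma d$, the model \eqref{eq:WC} has an equilibrium with at least three eigenvalues of positive real part. Its global attractor then does not embed in the plane, although $dG\to0$ as $d\to0$.
\end{proposition}

\begin{proof}
Fix $y_*\in(0,j)$, and take $\Gamma$ so large that
\[
\beta=\frac{\alpha_6}{\alpha_4\alpha_5}\,\Gamma h'(y_*)>1 .
\]
For each $G_2$, choose $P$ so that there is an equilibrium with $y=y_*$ and $z=\Gamma h(y_*)$. This choice does not depend on $d$. Every root with positive real part of
\[
(s+1)^2-\frac{K_e}{(s+1)^2}+\frac{K_sd^2}{(s+d)^2}+\frac{K_f}{(s+d_2)^2}\Big(1-\frac{\beta d^2}{(s+d)^2}\Big)=0
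\]
is an eigenvalue. Here $K_e$ and $K_s$ are positive and independent of $d$ and $G_2$, while $K_f$ is a fixed positive multiple of $G_2$.

For large $G_2$, the left side is negative at $s=0$, whatever $d$ is. It tends to $+\infty$ with $s$, so there is a positive real root.

Next put $d=0$ and $s=K_f^{1/4}\zeta$, and divide by $K_f^{1/2}$. As $G_2\to\infty$ the equation tends to $\zeta^2+\zeta^{-2}=0$, which has the roots $\exp(\pm i\pi/4)$. By Hurwitz's theorem, for a large fixed $G_2$ there are two nonreal roots in the right half-plane, and they persist for small $d>0$.

The unstable manifold of the equilibrium thus has dimension at least three, and it lies in the global attractor.
\end{proof}

\section{Applications: the rhythms of a column}

Touboul and Faugeras associate background activity with equilibria, rhythms with cycles, and very slow spikes with nearby homoclinic orbits. With slow enough inhibition, no other kind of recurrent activity has to be added to this list.

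\begin{corollary}\label{cor:PB}
Consider Jansen and Rit's model \eqref{eq:JR}--\eqref{eq:logistic}. Fix positive $j,k_0,\alpha_1,\dots,\alpha_4$, a number $\bar d\in(0,1)$ and a bound $\bar P\in\R$. There are $\eps_0,d_0>0$ such that the statements below hold in each of the two cases
\begin{itemize}
\item[\rm(A)] $d\le\bar d$ and $dG\le\eps_0$, with any input $P$;
\item[\rm(B)] $d\le d_0$ and $P\le\bar P$, with any amplitude $G>0$.
\end{itemize}
\begin{enumerate}
\item Every $\omega$-limit set is an equilibrium, a periodic orbit, or a finite set of equilibria together with orbits connecting them.
\item The flow on the global attractor has zero topological entropy, and there is no invariant two-dimensional torus.
\item On each nonconstant periodic orbit, the inhibitory potential $z$ has exactly one maximum and one minimum per least period.
\item Suppose that the equilibrium is unique, has no zero eigenvalue, and has an eigenvalue of positive real part. Then Lebesgue almost every solution converges to a nonconstant periodic orbit.
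\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Case (A).} By Theorem~\ref{th:main}, every $\omega$-limit set is that of a bounded forward orbit of \eqref{eq:minimal}. This is a Lipschitz planar system with finitely many equilibria, and 1 is the Poincar\'e--Bendixson theorem for such systems \cite[Chapter VII]{Ha}.

In particular, every recurrent point is stationary or periodic. Poincar\'e recurrence and the variational principle then give zero entropy. An invariant torus would lie in the attractor, hence in $\M$, but a torus does not embed in the plane. This proves 2.

A periodic orbit projects to a regular simple closed curve in the plane $(z,\dot z)$, with tangent $(\dot z,\ddot z)$. The critical points of $z$ are nondegenerate, since $\dot z=\ddot z=0$ is an equilibrium of \eqref{eq:minimal}. Between two consecutive critical points the tangent turns by $-\pi$. The tangent of a simple closed curve turns by $\pm2\pi$ in total, which proves 3.

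For 4, the function \eqref{eq:equil} passes from negative to positive values at its only zero, so $\Delta(0)>0$. The number of roots of $\Delta$ in the open right half-plane is then even, and hence at least two. The local unstable manifold lies in $\M$. By invariance of domain, it has dimension two and is a neighbourhood of the equilibrium in $\M$. So the equilibrium is a repeller of \eqref{eq:minimal}, and every other orbit of \eqref{eq:minimal} converges to a cycle. Consequently each solution of \eqref{eq:JR} converges to a cycle or to the equilibrium. The latter solutions form a null set, by the centre-stable manifold theorem.

\emph{Case (B).} On the global attractor $y\ge0$, so $z\ge\Gamma h(0)$ and $x\le\bar P+\|g\|_\infty-\Gamma h(0)$. Also $f'(x)\le jk_0^{-1}\exp(x)$. Writing \eqref{eq:JR} in convolution form, we find that two solutions on the attractor satisfy
\[
\sup_\R|y-\tilde y|\le C(1+\Gamma)\exp\big(-\Gamma h(0)\big)\sup_\R|y-\tilde y| ,
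\]
with $C$ independent of $d$ and $G$. Thus there is $\Gamma_0$ such that the attractor is a single point for $\Gamma\ge\Gamma_0$. In that case 1 and 2 are immediate, and 3 and 4 are vacuous. If $\Gamma<\Gamma_0$ and $d\le d_0=\min\{\bar d,(\eps_0/\Gamma_0)^{1/2}\}$, then $dG=\Gamma d^2\le\eps_0$ and case (A) applies.
\end{proof}

\paragraph{The standard column with slowed inhibition}
Keep all the values \eqref{eq:standard} except $d$, and let $d$ be small. The equilibria satisfy
\[
P=f^{-1}(y)-g(y)+(G/d)\,h(y),\qquad 0<y<j .
\]
The right side has positive derivative for small $d$. So for every input there is a unique equilibrium, and it has no zero eigenvalue.

Choose $P$ so that $y$ lies in a fixed compact interval on which $K_e>1$, for instance near $3.36$. By \eqref{eq:char}, for small $d$ there is a positive eigenvalue close to $K_e^{1/4}-1$. Almost every initial state then leads to a periodic rhythm, with one inhibitory wave per period. The attractor contains a two-dimensional unstable manifold, so the dimension in Theorem~\ref{th:main} cannot be lowered.

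\section{Conclusion}

For any fixed connectivities and sufficiently slow inhibition, Jansen and Rit's column has an exact minimal model. It is a scalar equation of second order, like the normal form proposed in \cite{TF}, and its unknown is the inhibitory potential. It describes the long-term behaviour of every solution for every constant input. A second, fast inhibitory population can destroy this structure.

Two limitations remain. The function $\Psi$ is only shown to be Lipschitz, and we have no formula for it. The threshold $\eps_0$ comes from crude bounds and compactness, so our proof does not decide whether the reduction holds at the standard point \eqref{eq:standard}.

\appendix
\section{Proof of the comparison estimate}\label{app}

We prove Proposition~\ref{prop:squeeze}. Constants depend only on $\Lambda$, $\delta_0$ and $N$, and $\eps_0\le 1$ is decreased finitely many times. Inequalities between vectors or matrices are entrywise, and matrix norms are induced by the maximum norm. Let $u^+$ and $u^-$ be the positive and negative parts of $u$. Set
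\[
\kappa=\delta_0/4,\qquad \nu(u)=\min(|u^+|,|u^-|).
\]
The function $\nu$ is $1$-Lipschitz. It measures how far $u$ is from having a single sign.

Write the first four equations of \eqref{eq:lin} as $\dot u=L(t)u-pw\,\mathbf e_1$, and let $\Phi(t,s)$ be the propagator of $L$. For $t\ge s$ we have $\Phi(t,s)\ge0$, $\|\Phi(t,s)\|\le e^{\Lambda(t-s)}$, and
\begin{equation}\label{eq:Duhamel}
u(t)=\Phi(t,s)u(s)-\int_s^t p(s')w(s')\,\Phi(t,s')\mathbf e_1\,ds' .
\end{equation}
If we also treat $qu_2$ as a forcing term, what remains is a chain of four filters of rate $\delta$. Its propagator is bounded by $C(1+t-s)^3e^{-\delta(t-s)}$. Hence
\begin{equation}\label{eq:chain}
|u(t)|\le Ce^{-2\kappa(t-s)}|u(s)|+C\int_s^te^{-2\kappa(t-s')}\big(|u_2|+|w|\big)(s')\,ds' .
\end{equation}

\subsection{The excitatory loop aligns the signs}

\begin{lemma}\label{lem:dich}
There is $C_0\ge1$ such that, for all $t\ge0$ and $T\ge1$, the matrix $\Phi=\Phi(t+T,t)$ satisfies at least one of the following:
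\begin{itemize}
\item[\rm(i)] $\|\Phi\|\le C_0T^3e^{-\delta_0T}$;
\item[\rm(ii)] all its entries are positive, and the ratio of any two is at most $C_0T^{24}$.
\end{itemize}
\end{lemma}

\begin{proof}
Shift $t$ to $0$ and factor out the scalar decay, so that $L$ has zero diagonal. When $p=0$, the propagator over any subinterval of $[0,T]$ has norm at most $3\Lambda T^3$. Gronwall's inequality then gives, in general,
\[
\|\Phi(b,a)\|\le3\Lambda T^3\exp\Big(3\Lambda T^3\int_a^bp\Big).
\]
If $\int_0^Tp\le2T^{-3}$, we obtain (i) on restoring the decay.

Otherwise choose $0<a<b<T$ with $\int_0^ap=\int_b^Tp=T^{-3}$. The entries of $\Phi(a,0)$ and $\Phi(T,b)$ are at most $CT^3$. On the other hand $L\ge\Lambda^{-2}p\,\Pi$, where $\Pi$ is the cyclic permutation matrix of the loop. So both matrices dominate $\exp(\Lambda^{-2}T^{-3}\Pi)$, whose entries are at least $\Lambda^{-6}T^{-9}/6$. Within each of them, the ratio of two entries is thus at most $CT^{12}$. Since $\Phi=\Phi(T,b)\Phi(b,a)\Phi(a,0)$ and the middle factor is nonnegative and nonzero, (ii) follows.
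\end{proof}

In case (ii), with $H=C_0T^{24}$, we have
\begin{equation}\label{eq:dominate}
|u^-|\ge4H|u^+|\ \Longrightarrow\ \Phi u\le0,\qquad |u^+|\ge4H|u^-|\ \Longrightarrow\ \Phi u\ge0 .
\end{equation}

\begin{lemma}\label{lem:align}
For $t\ge 0$, $1\le T\le\eps^{-1/2}$ and $u\in\R^4$,
\[
\nu\big(\Phi(t+T,t)u\big)\le CT^{48}e^{-2\kappa T}\nu(u).
\]
\end{lemma}

\begin{proof}
Let $\wedge^2\Phi$ be the matrix of the $2\times2$ minors of $\Phi$, and set
\[
\varrho(t,s)=\|\wedge^2\Phi(t,s)\|\,/\,\Phi_{11}(t,s).
\]
The numerator is submultiplicative along consecutive intervals. The denominator is supermultiplicative, because $\Phi\ge0$. So $\varrho$ is submultiplicative. Also $\Phi_{11}(t,s)\ge e^{-(t-s)}$, so that $\varrho(t,s)\le e^{C(t-s)}$.

Suppose first that the coefficients are constant, and put $\omega=(pq)^{1/4}$. The eigenvalues of $L$ are $-\delta\pm\omega$ and $-\delta\pm i\omega$. Over a time $\ell$,
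\[
\Phi_{11}=\tfrac12e^{-\delta\ell}(\cosh\omega\ell+\cos\omega\ell)\ge C^{-1}e^{(\omega-\delta)\ell}.
\]
The generator of $\wedge^2\Phi$ is a bounded $6\times6$ matrix whose eigenvalues have real part at most $\omega-2\delta$. Unitary triangularization gives $\|\wedge^2\Phi\|\le C(1+\ell)^5e^{(\omega-2\delta)\ell}$. Hence $\varrho\le C(1+\ell)^5e^{-4\kappa\ell}$. Fix $\ell\ge1$ so that this is at most $\frac12e^{-2\kappa\ell}$.

By continuity there is $\rho>0$ such that $\varrho\le e^{-2\kappa\ell}$ on every interval of length $\ell$ that contains a $(\rho,\ell)$-calm time. Cut $[t,t+T]$ into intervals of length $\ell$ and a shorter remainder. By (Q), the intervals without a calm time have total length at most $N(\rho,\ell)$. Therefore
\begin{equation}\label{eq:minors}
\varrho(t+T,t)\le Ce^{-2\kappa T}.
\end{equation}

Now let $\Phi=\Phi(t+T,t)$. In case (i) of Lemma~\ref{lem:dich}, the claim follows from $(\Phi u)^\pm\le\Phi u^\pm$. In case (ii) we may assume $\nu(\Phi u)>0$, and then $|u|\le4H\nu(u)$ by \eqref{eq:dominate}. Choose $k,l$ with $(\Phi u)_k\ge\nu(\Phi u)$ and $(\Phi u)_l<0$. By \eqref{eq:minors},
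\begin{align*}
\Phi_{l1}\,\nu(\Phi u)&\le\Phi_{l1}(\Phi u)_k-\Phi_{k1}(\Phi u)_l\\
&=\sum_n(\Phi_{l1}\Phi_{kn}-\Phi_{k1}\Phi_{ln})u_n\le Ce^{-2\kappa T}\Phi_{11}|u| .
\end{align*}
Since $\Phi_{11}\le H\Phi_{l1}$, the claim follows.
\end{proof}

\subsection{Bounds by the recent inhibition}

Fix a solution with $U(0)\ne0$, and define
\[
M(t)=\max\Big\{|U(0)|e^{-\kappa t},\ \max_{0\le s\le t}|w(s)|e^{-\kappa(t-s)}\Big\}.
\]
The function $M(t)e^{\kappa t}$ is positive, continuous and nondecreasing.

\begin{lemma}\label{lem:M}
There are $C_1\ge1$ and $C$ such that, for all $t\ge0$,
\[
\nu(u(t))\le C_1M(t),\qquad |\dot w(t)|\le CM(t),\qquad |u(t)|\le C\eps^{-1}M(t).
\]
\end{lemma}

\begin{proof}
Fix $T_1\ge 1$ for which the factor in Lemma~\ref{lem:align} is at most $\frac12e^{-\kappa T_1}$, and take $\eps_0\le T_1^{-2}$. By \eqref{eq:Duhamel},
\[
\frac{\nu(u(t+T_1))}{M(t+T_1)}\le\frac12\,\frac{\nu(u(t))}{M(t)}+C .
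\]
On $[0,T_1]$, \eqref{eq:Duhamel} gives $|u|\le CM$. The first bound follows by iteration.

Let $0\le s\le t\le s+1$. By the first bound, \eqref{eq:Duhamel} and $\Phi\ge0$, either $u_2\ge-CM(t)$ throughout $[s,t]$, or $u_2\le CM(t)$ throughout $[s,t]$. Hence
\begin{equation}\label{eq:onesign}
\int_s^t|u_2|\le\Lambda\Big|\int_s^tru_2\Big|+CM(t)=\Lambda\eps^{-1}|\dot w(t)-\dot w(s)|+CM(t).
\end{equation}
Fix $\bar t$ and let $K=\max_{[0,\bar t]}|\dot w|/M$. Apply \eqref{eq:chain} from time $0$, and use \eqref{eq:onesign} on consecutive intervals of length at most $1$. On $[0,\bar t]$ we obtain
\[
|u|\le C\eps^{-1}(1+K)M,\qquad\text{and so}\qquad|\ddot w|\le C(1+K)M .
\]
Let $0<\tau\le1$. For $\tau\le t\le\bar t$, Taylor's formula on $[t-\tau,t]$ gives
\[
|\dot w(t)|\le C\big(\tau^{-1}+\tau(1+K)\big)M(t).
\]
For $t<\tau$ the same bound follows from $|\dot w(0)|\le M(0)$. Choosing $\tau$ with $C\tau\le\frac12$ bounds $K$ independently of $\bar t$. This proves the other two bounds.
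\end{proof}

\subsection{Response to a sustained inhibition}

Let $v=(\kappa^3/\Lambda,\ \kappa^2/\Lambda,\ \kappa,\ 1)$. Its smallest entry is $v_1$, and $|v|=1$.

\begin{lemma}\label{lem:trap}
On an interval where $w>0$ and $\dot w\ge-\kappa w$, the inequality $u\le wv$ persists in forward time.
\end{lemma}

\begin{proof}
The vector $\xi=wv-u$ satisfies
\[
\dot\xi=L\xi+(\dot w+\delta w)v-w\,(0,\,v_1,\,qv_2,\,v_3).
\]
The forcing is nonnegative, because $\dot w+\delta w\ge\kappa w$ and $\kappa v\ge(0,v_1,qv_2,v_3)$.
\end{proof}

The next lemma concerns solutions that stay outside this trap. For them, additional inhibition goes together with \emph{higher} pyramidal activity. This sign reversal on the unstable branch is related to the paradoxical response of inhibition-stabilized networks \cite{Ts}.

\begin{lemma}\label{lem:paradox}
Let $\gamma=\delta_0^2/(2\Lambda)$. For every $R\ge1$ there are $\rho>0$ and $\ell\ge1$ with the following property. Suppose that $t$ is $(\rho,\ell)$-calm, that $|u(t)|\le R$, and that at every time of $[t-\ell,t+\ell]$
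\[
|w-1|\le\rho,\qquad|u^-|\le R,\qquad u\not\le wv .
\]
Then $u_2(t)\ge\gamma$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\rho\to0$ and $\ell\to\infty$, shift $t$ to $0$, and extract a convergent subsequence. The limit is a solution on $\R$ of $\dot u=Lu-p\,\mathbf e_1$ with constant coefficients. It is bounded below and has $u_2(0)\le\gamma$. At no time are all its entries strictly below those of $v$. Put $\omega=(pq)^{1/4}$.

If $\omega<\delta$, then $u(t)\to-p\int_0^\infty e^{sL}\mathbf e_1\,ds\le0$ as $t\to+\infty$, which is excluded.

If $\omega=\delta$, then $0$ is a simple eigenvalue with positive left and right eigenvectors, and the other eigenvalues are stable. Since $p>0$, all entries of $u$ tend to $-\infty$. This is also excluded.

Hence $\omega>\delta$, and $u$ is an equilibrium $u^*$ plus a combination of four eigenmodes. The mode $-\delta-\omega$ grows fastest as $t\to-\infty$ and has entries of both signs, so it is absent. The pair $-\delta\pm i\omega$ would then produce unbounded oscillations as $t\to-\infty$, so it is absent too. The remaining mode has a positive eigenvector and grows as $t\to+\infty$, so its coefficient is nonnegative. Therefore
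\[
u_2(0)\ge u_2^*=\frac{p\delta^2}{pq-\delta^4}\ge\frac{\delta^2}{q}\ge2\gamma ,
\]
a contradiction.
\end{proof}

\subsection{Records of the inhibitory difference}

Choose $T_2\ge1$ with $C_0C_1T_2^3e^{-3\kappa T_2}\le v_1$, and set
\[
R_1=4C_0C_1T_2^{24},\qquad R_2=2C_1e^{(\Lambda+\kappa)T_2}.
\]
Call $t$ a \emph{record} if $|w(t)|=M(t)$. A \emph{gap} is a connected component of the set of times that are not records. On a gap, $Me^{\kappa t}$ is constant. If a gap has left endpoint $t_0>0$, then $|w|e^{\kappa t}$ has a local maximum at $t_0$, so that $\dot w(t_0)=-\kappa w(t_0)$.

Call a record \emph{bad} if, at that time,
\[
\dot w=-\kappa w\qquad\text{and}\qquad\big|(\operatorname{sgn}(w)\,u)^+\big|\ge R_2M .
\]
The bad records form a closed set. When we replace $U$ by a nonzero multiple of itself, $M$ is rescaled and these notions are unchanged.

\begin{lemma}\label{lem:gap}
For small $\eps$, let $(t_0,t_0')$ be a gap such that $t_0>0$ is not bad. Then $t_0'<\infty$, we have $|\dot w|\ge\kappa M/2$ on the gap, and $w\dot w>0$ at $t_0'$.
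\end{lemma}

\begin{proof}
Normalize $w(t_0)=1$ and write $s=t-t_0$. On the closure of the gap, $M=e^{-\kappa s}$ and $|w|\le1$. As long as also $s\le5/\kappa$, \eqref{eq:Duhamel} gives $|u^+|\le C$, and hence $\ddot w\le C\eps$. For small $\eps$ and these $s>0$,
\[
\dot w\le-\kappa/2,\qquad w\le1-\kappa s+C\eps s^2<e^{-\kappa s}.
\]
The first inequality forces the gap to end by $s=4/\kappa$. The second shows that it ends with $w=-M<0$.
\end{proof}

\begin{lemma}\label{lem:nobad}
For small $\eps$, if $t_*>0$ is a record at which $w\dot w\ge-\eps w^2$, then there is no bad record in $[t_*,\infty)$.
\end{lemma}

\begin{proof}
Take $\eps<\kappa$. Suppose that $t_2$ is the first bad record in $[t_*,\infty)$, and choose the sign so that $w(t_2)>0$. Let $t_1$ be the last time in $[t_*,t_2]$ at which $w\dot w\ge-\eps w^2$. Then $t_1<t_2$, the function $w$ is positive and decreasing on $[t_1,t_2]$, and $\dot w(t_1)=-\eps w(t_1)$.

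A gap that met $(t_1,t_2]$ would begin in $[t_*,t_2)$ and end in $(t_1,t_2]$. By Lemma~\ref{lem:gap} it would end with $w\dot w>0$, which is impossible. So on $[t_1,t_2]$ we have
\[
M=w,\qquad-\kappa w\le\dot w\le-\eps w .
\]

\emph{Step 1: $u\not\le wv$ at every time of $[t_1,t_2]$.} Otherwise Lemma~\ref{lem:trap} would give $|u^+(t_2)|\le w(t_2)$, and $t_2$ would not be bad.

\emph{Step 2: $|u^-|\le R_1w$ on $[t_1,t_2]$.} Suppose that $|u^-(s)|>R_1w(s)$. Lemma~\ref{lem:M} then gives $|u^+(s)|\le C_1w(s)$. Since $w>0$, we have $u(t)\le\Phi(t,s)u(s)$ for $s\le t\le t_2$.

If $t_2\le s+T_2$, then $|u^+(t_2)|\le C_1e^{(\Lambda+\kappa)T_2}w(t_2)<R_2w(t_2)$, and $t_2$ is not bad. If $t_2>s+T_2$, apply Lemma~\ref{lem:dich} on $[s,s+T_2]$. In case (i), the choice of $T_2$ gives $|u^+|\le v_1w$ at time $s+T_2$. In case (ii), \eqref{eq:dominate} and the choice of $R_1$ give $u(s+T_2)\le0$. Both contradict Step 1.

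\emph{Step 3: $w$ stays nearly constant for a long time.} Normalize $w(t_1)=1$. Put $\tau=\eps^{-1/3}$ and $I=[t_1,t_1+\tau]$. By Step 2, $\ddot w\ge-\eps\Lambda R_1$ on $[t_1,t_2]$. Thus on $I\cap[t_1,t_2]$,
\[
\dot w\ge-C\eps^{2/3},\qquad 1-C\eps^{1/3}\le w\le1 .
\]
Since $\dot w(t_2)=-\kappa w(t_2)$, it follows for small $\eps$ that $I\subset[t_1,t_2]$. Moreover
\begin{equation}\label{eq:small}
\int_Iru_2=\eps^{-1}\big(\dot w(t_1+\tau)-\dot w(t_1)\big)\le1 .
\end{equation}

\emph{Step 4: the contradiction.} From \eqref{eq:small} and $u_2\ge-R_1$ we get $\int_I|u_2|\le C\tau$. Lemma~\ref{lem:M} gives $|u(t_1)|\le C/\eps$. Let $I'$ be $I$ with an initial segment of length $\kappa^{-1}\log(1/\eps)$ removed. By \eqref{eq:chain},
\[
\int_{I'}|u|\le C_2\tau
\]
for a constant $C_2$. Choose $\theta\in(0,1)$ such that
\[
(1-\theta)\gamma/\Lambda-\theta\Lambda R_1\ge\gamma/(2\Lambda).
\]
Set $R=\max(R_1,2C_2/\theta)$, and take $\rho$ and $\ell$ from Lemma~\ref{lem:paradox}. None of these constants depends on $\eps$.

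For small $\eps$ we have $|w-1|\le\rho$ on $I$. By Steps 1 and 2, Lemma~\ref{lem:paradox} applies at every calm time of $I'$ that has $|u|\le R$ and lies at distance at least $\ell$ from the ends of $I$. By Markov's inequality and (Q), the remaining times of $I$ have measure at most
\[
\theta\tau/2+\kappa^{-1}\log(1/\eps)+2\ell+N(\rho,\ell).
\]
For small $\eps$ this is at most $\theta\tau$. We have $u_2\ge-R_1$ at these times and $u_2\ge\gamma$ at all others. Hence $\int_Iru_2\ge\gamma\tau/(2\Lambda)$, which contradicts \eqref{eq:small} for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:squeeze}]
We may assume that $U(0)\ne0$ and $\eps<\kappa$.

Suppose first that $|w(s)|e^{\eps s}\le|U(0)|$ on $[0,t]$. Then $M(s)\le|U(0)|e^{-\eps s}$ there, and Lemma~\ref{lem:M} gives \eqref{eq:decay}.

Otherwise let $t_*\in(0,t]$ maximize $|w(s)|e^{\eps s}$ over $[0,t]$. Then $t_*$ is a record, and $w\dot w\ge-\eps w^2$ at $t_*$. By Lemma~\ref{lem:nobad}, no record from $t_*$ onward is bad. So $t$ is either a record or lies in a gap to which Lemma~\ref{lem:gap} applies. In both cases
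\[
M(t)\le|w(t)|+2\kappa^{-1}|\dot w(t)| ,
\]
and Lemma~\ref{lem:M} gives \eqref{eq:cone}.
\end{proof}

\end{document}
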